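\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumitem,natbib}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tF}{\widetilde F}
\newcommand{\tT}{\widetilde T}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{algo}{Algorithm}
\allowdisplaybreaks

\title{Bandwidth-free accuracy of bootstrap goodness-of-fit tests for directional and linear random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parametric bootstrap test based on the integrated squared error of the directional-linear kernel density estimator is shown to have level error $\Ord(n^{-1})$. The bound is uniform over all bounded bandwidths with $n^2h^qg\geq n^\eta$, for any $\eta>0$. It still holds when the data select the most significant pair of bandwidths from a finite grid with arbitrary scales, and it becomes $\Ord(n^{-k})$ with $k$ layers of resampling. For a single pair of vanishing bandwidths the coefficient of $n^{-1}$ is computed, and it does not involve the bandwidths. In contrast, no normal approximation is essentially more accurate than $(h^qg)^{1/2}$. The proofs use neither Edgeworth expansions nor smoothness of the density in the observations. The results carry over to directional-directional and Euclidean data.
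\end{abstract}

\section{Introduction}

A parametric model for a density can be checked through its squared distance to a kernel estimator. This approach goes back to \cite{BR}, and its first-order theory is due to \cite{Hall} and \cite{Fan}. For a variable with one component on the sphere $\Omega_q$ and another on the line, \cite{GCG15} obtained a Central Limit Theorem (CLT) for the Integrated Squared Error (ISE), derived a goodness-of-fit test from it, and proved that the parametric bootstrap is consistent. Their experiments show more than their theorems explain. For a companion independence statistic, the normal limit was adequate only near $n=500{,}000$. The bootstrap goodness-of-fit test, on the other hand, held its level at $n=100$ throughout a $10\times10$ grid of bandwidths $(h,g)$. Power did vary over the grid, and the data analyses were accompanied by a surface of $p$-values. Two questions arise. Is the accuracy of the bootstrap really unaffected by smoothing? And can the surface be turned into a single decision with the same accuracy?

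The poor quality of the normal limit has long motivated resampling in smoothing-based tests \citep{HM,LW}. Higher-order theory with vanishing bandwidths has relied on Edgeworth expansions around that limit: see \cite{FL} and \cite{GG} for regression specification tests, and \cite{CFJM} for $U$-statistics with varying kernels. The terms and remainders of those expansions depend on the bandwidth. For a fixed degenerate kernel, \cite{BG} approximate the law of a $U$-statistic with error $\Ord(n^{-1})$, but their constants depend on the leading eigenvalues, which vanish after standardization as the bandwidth shrinks. Bootstrap consistency for fixed kernels with estimated parameters is treated by \cite{BRB}. In regular parametric problems, resampling under the fitted null hypothesis is known to gain more than general bootstrap theory \citep{Beran} predicts; see \cite{DM} and \cite{LY}. Their arguments start from expansions in powers of $n^{-1/2}$ with fixed coefficients, which the ISE does not have.

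This work answers both questions in the affirmative. The level error is $\Ord(n^{-1})$ uniformly in the bandwidths, although the statistic is not studentized and the density may be discontinuous. The range covered includes fixed bandwidths, very unequal bandwidths, and bandwidths too small for consistent density estimation. The same bound holds for the smallest $p$-value over a grid, and each further layer of resampling gains another factor $n^{-1}$. Two estimates take the place of Edgeworth expansions. The first shows that the law of a degenerate $U$-statistic depends smoothly on the sampling distribution, uniformly in $n$ and in the kernel. The second bounds the joint characteristic function of statistics computed at unrelated scales.

Section \ref{sec:back} describes the testing procedure. The results are stated in Section \ref{sec:main} and discussed in Section \ref{sec:disc}. Appendix \ref{ap:main} proves them from the technical lemmas of Appendix \ref{ap:lem}.

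\section{Background}\label{sec:back}

Write $y=(\bx,z)$ for a point of $\Omega_q\times\R$, $q\geq1$, and $dy$ for the product of surface and Lebesgue measures. Let $Y_1,\ldots,Y_n$ be a random sample with density $f$. For a pair of bandwidths $b=(h,g)$, put $v=h^qg$ and consider the product of the von Mises and normal kernels,
\[
k_b(y,y')=\frac{\exp(\bx^T\bx'/h^2)}{\Psi(h^{-2})}\,\frac1g\,\phi\Big(\frac{z-z'}{g}\Big),\qquad \Psi(\rho)=\int_{\Omega_q}e^{\rho x_1}\,d\bx,
\]
where $\phi$ and $\Phi$ denote the standard normal density and distribution function. The estimator of \cite{GCG13} is $\hat f_b=n^{-1}\sum_ik_b(\cdot,Y_i)$, with mean $k_bf=\int k_b(\cdot,y)f(y)\,dy$. The hypothesis $H_0:f\in\{f_\theta:\theta\in\Theta\}$, $\Theta\subset\R^p$, is tested with
\[
R_n(b)=\int\big(\hat f_b-k_bf_{\hat\theta}\big)^2\,dy,
\]
where $\hat\theta$ is the Maximum Likelihood (ML) estimator. The kernel $w_b(y,y')=\int k_b(y,u)k_b(u,y')\,du$ has a constant value $w_b^0$ on the diagonal, and the normalized statistic is
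\[
T_n(b)=nv^{1/2}\big(R_n(b)-w_b^0/n\big).
\]
As usual, $R(f)=\int f^2\,dy$.

Let $b_1,\ldots,b_J$ be a grid of pairs of bandwidths. The symbol $\P^*$ refers to a sample of size $n$ from $f_{\hat\theta}$, given the data. Starred quantities are recomputed from that sample, including the ML estimator. Bootstrap probabilities are exact, so Monte Carlo error is not considered.

\begin{algo}[Testing over a grid]\label{algo}
\mbox{}
\begin{enumerate}[label=\roman*.]
\item For each $j$, let $\hat p_j(r)=\P^*\{R_n^*(b_j)\geq r\}$. The values $\hat p_j(R_n(b_j))$ form the $p$-value surface.
\item With the same bootstrap samples and the same functions $\hat p_j$, compute
\[
\hat p^{(1)}=\P^*\Big\{\min_j\hat p_j(R_n^*(b_j))\leq\min_j\hat p_j(R_n(b_j))\Big\}.
\]
\item If more layers are wanted, set $\hat p^{(k+1)}=\P^*\{\hat p^{(k)*}\leq\hat p^{(k)}\}$ for $k\geq1$.
\end{enumerate}
\end{algo}

For $J=1$, $\hat p^{(1)}$ is the $p$-value of \cite{GCG15}. Step \textit{ii} is the adjustment of \cite{WY}, and step \textit{iii} is the prepivoting of \cite{Beran}. Combining smoothing levels in this way is customary in adaptive testing \citep{HS,FrL}. Since $\hat p^{(1)}\leq J\min_j\hat p_j(R_n(b_j))$, the combined test rejects at level $\alpha$ whenever some pair of bandwidths rejects at level $\alpha/J$.

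\section{Accuracy of the bootstrap calibration}\label{sec:main}

\subsection{Main result}

Fix an open set $V\subset\Theta$, an integer $J\geq1$ and $\eta\in(0,1)$. The assumptions are these.
\begin{enumerate}[label=\textbf{A\arabic*}.,ref=\textbf{A\arabic*}]
\item\label{a1} The set $\{f_\theta>0\}$ is the same for all $\theta\in V$, and on it $\log f_\theta$ is infinitely differentiable in $\theta$. With $\bar f=\sup_Vf_\theta$ and $M_r=1+\max_{1\leq|\beta|\leq r}\sup_V|\partial_\theta^\beta\log f_\theta|$, the function $M_r^s\bar f$ is bounded and integrable for all $r,s$. The Fisher information $I=I(\theta)$ is nonsingular, and $\inf_Vf_\theta$ is bounded away from zero on some nonempty bounded open set $B$.
\item\label{a2} For all $\varepsilon,K>0$, with $\P_\theta$-probability $1-\Ord(n^{-K})$ the estimator $\hat\theta$ solves the likelihood equations and $|\hat\theta-\theta|<\varepsilon$, uniformly on compact subsets of $V$.
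\item\label{a3} The grid, which may depend on $n$, satisfies $h_j,g_j\leq\eta^{-1}$ and $n^2h_j^qg_j\geq n^\eta$ for all $j$, and $|\log(h_j/h_l)|+|\log(g_j/g_l)|\geq\eta$ for $j\neq l$.
\end{enumerate}

Conditions \ref{a1} and \ref{a2} are of the kind used to expand ML estimators. They hold, for instance, near any von Mises--normal product with positive concentration and variance. In \ref{a3}, $n^2h^qg$ is the order of the number of pairs of observations within one bandwidth of each other. The requirement is much weaker than the usual $nh^qg\to\infty$. The last part of \ref{a3} only prevents grid points from merging.

\begin{theo}[Bandwidth-free accuracy]\label{th:main}
Assume \ref{a1}--\ref{a2}. For every $k\geq1$ and all compact sets $V_0\subset V$ and $\mathcal A\subset(0,1)$ there is a constant $C$ such that, for all $n$ and all grids satisfying \ref{a3},
\[
\sup_{\theta\in V_0}\,\sup_{\alpha\in\mathcal A}\big|\P_\theta\{\hat p^{(k)}\leq\alpha\}-\alpha\big|\leq Cn^{-k}.
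\]
\end{theo}

The exponent does not depend on the dimension $q$. Some statistics in the grid may be close to weighted sums of chi-squared variables, while others approach normality arbitrarily slowly. The proof shows that their joint law is, up to a negligible error, a uniformly smooth function of $\theta$. This alone would give an error $\Ord(n^{-1/2})$. But the derivative in $\theta$ of a probability is a covariance with the score, so smoothness also makes the statistics almost uncorrelated with $\hat\theta$, and the term of order $n^{-1/2}$ disappears.

\subsection{The leading error term}

Let $\ell_a,\ell_{ab},\ell_{abc}$ be the partial derivatives of $\log f_\theta(Y_1)$ in $\theta$, and $I^{ab}$ the entries of $I^{-1}$. The first-order bias of the ML estimator \citep{CS} is $m/n$, where
\[
m_a=\sum_{b,c,d}I^{ab}I^{cd}\,\E_\theta\big[\ell_{bc}\ell_d+\tfrac12\ell_{bcd}\big].
\]

\begin{theo}[Exact level error]\label{th:const}
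Assume \ref{a1}--\ref{a3} with $J=1$ and $h,g\to0$. Fix $\theta\in V$ and $\alpha\in(0,1)$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\psi(\theta)=\frac12\log R(f_\theta)$.
\begin{enumerate}[label=\roman*.]
\item The level of the bootstrap test is
\[
\P_\theta\{\hat p^{(1)}\leq\alpha\}=\alpha-\frac{z_\alpha\phi(z_\alpha)}{n}\Big\{\nabla\psi^Tm+\frac12\mathrm{tr}\big[I^{-1}\nabla^2\psi\big]+\frac{z_\alpha^2-1}{2}\nabla\psi^TI^{-1}\nabla\psi\Big\}+o(n^{-1}).
\]
\item If the bootstrap is applied to $T_n(b)/R(f_{\hat\theta})^{1/2}$, the level error is $o(n^{-1})$.
\end{enumerate}
\end{theo}

Thus the coefficient of $n^{-1}$ is the same however fast $h$ and $g$ vanish. If the directional component has a known density and the linear one is an independent normal with unknown mean and variance, the braces equal $(z_\alpha^2+7)/16$. Hence the rate in Theorem \ref{th:main} cannot be improved for $k=1$.

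\subsection{Comparison with the normal approximation}

No choice of centring and scaling gives the CLT a comparable accuracy.

\begin{theo}[Error of normal approximations]\label{th:normal}
Assume \ref{a1}--\ref{a3} with $J=1$ and $v=h^qg\to0$, and put $e_n=v^{1/2}+(nv^{1/2})^{-1}$. For all $\theta\in V$ and $\varepsilon>0$ there is $c>0$ such that, for large $n$,
\[
\inf_{\mu\in\R,\,s>0}\ \sup_{x\in\R}\big|\P_\theta\{R_n(b)\leq x\}-\Phi((x-\mu)/s)\big|\geq c\,e_n^{1+\varepsilon}.
\]
\end{theo}

Always $e_n\geq2n^{-1/2}$. For the bandwidths $h\asymp g\asymp n^{-1/(q+5)}$ used in estimation, $e_n$ has order $n^{-(q+1)/(2q+10)}$, which is $n^{-1/6}$ on the cylinder.

\subsection{Extensions to other sample spaces}

\begin{coro}[Directional-directional and Euclidean data]\label{coro}
Theorems \ref{th:main}--\ref{th:normal} hold on $\Omega_{q_1}\times\Omega_{q_2}$ with two von Mises kernels and $v=h_1^{q_1}h_2^{q_2}$. They also hold on $\R^d$ with a product of normal kernels and $v=g_1\cdots g_d$. In both cases \ref{a3} asks for bandwidths at most $\eta^{-1}$, for $n^2v_j\geq n^\eta$, and for vectors of log-bandwidths at $\ell_1$-distance at least $\eta$.
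\end{coro}

\section{Discussion}\label{sec:disc}

Model CL1 of \cite{GCG15} is the product of a von Mises density with concentration $2$ and a standard normal. There Theorem \ref{th:const} gives a level of about $0.05-0.20/n$ at $\alpha=0.05$. The predicted distortion at $n=100$ is $0.002$, well below the standard error $0.007$ of their Monte Carlo study, which reported $0.051$.

Theorem \ref{th:main} implies that, as regards the order of the level error, the bandwidths can be chosen for power alone. The selection rule it covers is that of the smallest $p$-value on a grid with a fixed number of points. Cross-validated bandwidths, grids with $J\to\infty$ and estimators other than ML are not covered.

\appendix

\section{Proofs of the main results}\label{ap:main}

Constants $c,C>0$ never depend on $n$ or on the grid, and all bounds are uniform on compact sets of parameters. It suffices to treat large $n$. An event is \emph{negligible} if its probability is $\Ord(n^{-K})$ for every $K$. The letter $\Lambda$ denotes positive random variables each of whose moments is uniformly bounded. A function depending on $n$ and on the grid is \emph{regular} if, on each compact subset of its domain and for large $n$, it and each of its partial derivatives are uniformly bounded. Inequalities between vectors are componentwise. The Landau--Kolmogorov inequality on a fixed ball,
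\begin{equation}\label{LK}
\|\partial^\beta u\|_\infty\leq C\|u\|_\infty^{1/2}\|u\|_{C^{2|\beta|}}^{1/2},
\end{equation}
is used repeatedly. Regular functions that converge pointwise converge locally uniformly with all their derivatives.

Functions are evaluated at signed measures by integration. Let $P_\theta$ be the law with density $f_\theta$, and set
\[
\nu_i=\delta_{Y_i}-P_\theta,\quad \kappa_j=v_j^{1/2}w_{b_j},\quad U_j=\frac1n\sum_{i\neq l}\kappa_j(\nu_i,\nu_l),\quad S=\frac1{\sqrt n}\sum_i\nabla_\theta\log f_\theta(Y_i),
\]
$U=(U_j)_j$ and $T=(T_n(b_j))_j$. A \emph{linear statistic} is $L=n^{-1/2}\sum_ia_\theta(\nu_i)$, where $a_\theta$ has fixed dimension, may depend on the grid, and it and each of its $\theta$-derivatives are bounded by some $CM_r^s$. A \emph{polynomial statistic} is a polynomial of fixed degree in such an $L$, whose coefficients are regular functions of $\theta$ and possibly of an auxiliary parameter $\gamma$.

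The following expansion describes the effect of an estimated critical value.

\begin{prop}\label{prop}
Fix an integer $K\geq1$. There are an integer $r$ and regular functions $\tF$ and $\mathcal E$, with $\tF(\theta,\cdot)$ a distribution function on $\R^J$, such that for every regular $c:V\to\R^J$,
\begin{equation}\label{master}
\P_\theta\{T\leq c(\hat\theta)\}=\tF(\theta,c(\theta))+n^{-1}\mathcal E(\theta,[c](\theta))+\Ord(n^{-K}).
\end{equation}
Here $[c]$ lists the partial derivatives of $c$ of orders $0,\ldots,r$. Moreover, $\P_\theta\{T\leq x\}=\tF(\theta,x)+\Ord(n^{-K})$ uniformly in $x$.
\end{prop}

\begin{proof}
Put $N=4K+1$. With $\Pi_j$ from Lemma \ref{lem:exp} and $\zeta$ from Lemma \ref{lem:reg}, let $\tT_j=U_j+v_j^{1/2}\Pi_j+n^{-N}\zeta_j$, and let $\tF$ be the distribution function of $\tT$. Write $\gamma=[c](\theta)$ and $A_\gamma=c'(\theta)I^{-1}$, where $c'$ is the Jacobian. For $r$ large, Lemma \ref{lem:exp} and Taylor's formula give, outside a negligible event,
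\[
c(\hat\theta)=c(\theta)+n^{-1/2}A_\gamma S+n^{-1}\Pi_\gamma+\Ord(n^{-N}),
\]
where $\Pi_\gamma$ is a vector of polynomial statistics with auxiliary parameter $\gamma$. By Lemma \ref{lem:reg},
\[
H(A,s)=H(\theta,\gamma,A,s,x)=\P_\theta\{\tT-AS-s\Pi_\gamma\leq x\}
\]
is regular in all its arguments, and the coordinates of the random vector have bounded densities. Since $|T-\tT|\leq n^{1-N}$ outside a negligible event, the left side of (\ref{master}) equals $H(n^{-1/2}A_\gamma,n^{-1})+\Ord(n^{1-N})$ at $x=c(\theta)$. For the same reason, $F(\theta,x)=\P_\theta\{T\leq x\}$ equals $\tF+\Ord(n^{1-N})$.

Let $G(\theta,x)=\E_\theta[S\,1\{\tT\leq x\}]$, so that $\partial H/\partial A_{ja}=\partial_{x_j}G_a$ at $(A,s)=0$. The statistic $T$ does not involve $\theta$. Therefore $\nabla_\theta F=\sqrt n\,\E_\theta[S\,1\{T\leq x\}]$ and $\nabla_\theta^2F=\Ord(n)$. By the Cauchy--Schwarz inequality and (\ref{LK}) applied to $F-\tF$,
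\[
G=n^{-1/2}\nabla_\theta\tF+\Ord(n^{(1-N)/2}).
\]
Both $G$ and $\nabla_\theta\tF$ have bounded first and second derivatives in $x$. A second use of (\ref{LK}) gives $\partial_{x_j}G_a=n^{-1/2}\partial_{x_j}\partial_{\theta_a}\tF+\Ord(n^{-K})$. Taylor's formula for $H$ now yields (\ref{master}), with
\begin{align}
\mathcal E=\sum_{j,a}(A_\gamma)_{ja}\partial_{x_j}\partial_{\theta_a}\tF&+\int_0^1(1-t)\,\partial_A^2H(tn^{-1/2}A_\gamma,0)[A_\gamma,A_\gamma]\,dt\nonumber\\
&+\int_0^1\partial_sH(n^{-1/2}A_\gamma,t/n)\,dt\label{E}
\end{align}
evaluated at $x=c(\theta)$. This function is regular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $K$ larger than the number of layers. Say that a statistic $Q$ has \emph{critical function} $c(\theta,u)$ if $c$ is regular on $V\times(0,1)$ and, for $\hat\theta$ and $u$ in compact sets,
\[
\{T\leq c(\hat\theta,u)-Cn^{-K}\}\subset\{Q<u\}\subset\{Q\leq u\}\subset\{T\leq c(\hat\theta,u)+Cn^{-K}\}.
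\]
This property passes through monotone transformations. Suppose that $D(\theta,\cdot)$ is nondecreasing and that $D=\ell+\Ord(n^{-K})$ on compact sets, where $\ell$ is regular and $\ell(\theta,\cdot)$ is increasing with a regular inverse $\iota(\theta,\cdot)$. Then $Q<\iota(\hat\theta,u)-Cn^{-K}$ implies $D(\hat\theta,Q)<u$, and $D(\hat\theta,Q)\leq u$ implies $Q\leq\iota(\hat\theta,u)+Cn^{-K}$. As $c$ is locally Lipschitz,
\begin{equation}\label{transfer}
D(\hat\theta,Q)\text{ has critical function }c(\theta,\iota(\theta,u)).
\end{equation}

\textit{First layer.} Let $F_j(\theta,x)=\P_\theta\{T_j<x\}$ and $Q_0=\max_jF_j(\hat\theta,T_j)$. The marginals $\tF_j$ of $\tF$ are tight. By Lemma \ref{lem:pos}, their quantiles $c_0(\theta,u)=(\tF_j(\theta,\cdot)^{-1}(u))_j$ are regular, with $u$-derivatives bounded away from zero. Thus $Q_0$ has critical function $c_0$.

Put $Q_k=1-\hat p^{(k)}$ for $k\geq1$. Then $Q_1=D_0(\hat\theta,Q_0)$, where
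\[
D_0(\theta,u)=\P_\theta\big\{\max_jF_j(\theta,T_j)<u\big\}=\ell_0(\theta,u)+\Ord(n^{-K}),\qquad\ell_0=\tF(\theta,c_0(\theta,u)).
\]
Here $1-J(1-u)\leq\ell_0\leq u$. By Lemma \ref{lem:pos}, $\partial_u\ell_0$ is bounded away from zero while $\ell_0$ stays in a compact subset of $(0,1)$. So $\ell_0$ has a regular inverse, and (\ref{transfer}) gives $Q_1$ a critical function $c_1$ with $\tF(\theta,c_1(\theta,u))=u$.

\textit{Induction.} Suppose that $Q_k$, $k\geq1$, has critical function $c_k$. By \ref{a2} and Proposition \ref{prop},
\[
D_k(\theta,u):=\P_\theta\{Q_k<u\}=\ell_k(\theta,u)+\Ord(n^{-K}),\quad \ell_k=\tF(\theta,c_k(\theta,u))+n^{-1}\mathcal E(\theta,[c_k(\cdot,u)](\theta)).
\]
The claim is that $n^k(\ell_k-u)$ is regular, which is clear for $k=1$. If it holds for $k$, then $\ell_k$ has an inverse $\iota_k$ with $n^k(\iota_k-u)$ regular. By (\ref{transfer}), $Q_{k+1}=D_k(\hat\theta,Q_k)$ has critical function $c_{k+1}(\theta,u)=c_k(\theta,\iota_k(\theta,u))$. Subtract $u=\ell_k(\theta,\iota_k(\theta,u))$ from $\ell_{k+1}(\theta,u)$. The terms in $\tF$ cancel, and
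\[
\ell_{k+1}(\theta,u)-u=n^{-1}\Big\{\mathcal E\big(\theta,[c_k(\cdot,\iota_k(\cdot,u))](\theta)\big)-\mathcal E\big(\theta,[c_k(\cdot,\iota_k(\theta,u))](\theta)\big)\Big\}.
\]
The two lists of derivatives differ only by terms containing a $\theta$-derivative of $\iota_k$, that is, by $n^{-k}$ times a regular function. This proves the claim for $k+1$. Finally, $\P_\theta\{\hat p^{(k)}\leq\alpha\}=1-D_k(\theta,1-\alpha)=\alpha+\Ord(n^{-k})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:const}]
By (\ref{gauss}) below, $(8\pi)^{(q+1)/2}vw_b^2$ is an approximate identity on $L^2$. Centring the kernel changes the variance of $U$ by $\Ord(v)$, so
\[
\mathrm{Var}_\theta(U)\to\sigma(\theta)^2=2(8\pi)^{-(q+1)/2}R(f_\theta),\qquad\nabla\log\sigma=\nabla\psi.
\]
By Lemma \ref{lem:clt}, $\tT$ converges in law to $\mathcal N(0,\sigma^2)$, independently of the limits of $S$ and $\Pi_\gamma$. The functions $\tF$ and $H$ are regular, so their derivatives converge too. In particular $\tF\to\Phi(x/\sigma)$ and $c_1(\theta,1-\alpha)\to c_\infty(\theta)=\sigma(\theta)z$, with $z=z_\alpha$. By Lemma \ref{lem:exp}, the limit of $\Pi_\gamma$ has mean $\nabla c_\infty^Tm+\frac12\mathrm{tr}[I^{-1}\nabla^2c_\infty]$. With $\chi=\nabla\psi^TI^{-1}\nabla\psi$, the three terms of (\ref{E}) therefore converge to
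\[
z\phi(z)(z^2-1)\chi,\qquad-\tfrac12z^3\phi(z)\chi,\qquad z\phi(z)\big\{\nabla\psi^Tm+\tfrac12\mathrm{tr}[I^{-1}\nabla^2\psi]+\tfrac12\chi\big\}.
\]
The level is $\alpha-n^{-1}\mathcal E+\Ord(n^{-2})$, which proves \textit{i}.

For \textit{ii}, the statistic $\Phi(T/\sigma(\hat\theta))$ has critical function $\sigma(\theta)\Phi^{-1}(u)$. The function $\ell$ that (\ref{master}) assigns to it converges to $u$ with all derivatives, and so does its inverse. In the induction step above, the two lists of derivatives then differ by $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:normal}]
Let $\bar w=w_b(\nu_1,\nu_2)$, and let $\mu_i\geq0$ be the eigenvalues of this centred kernel on $L^2(P_\theta)$. Direct expansion gives
\[
\E U^3=\frac{4(n-1)}{n^2}v^{3/2}\,\E\bar w^3+\frac{8(n-1)(n-2)}{n^2}v^{3/2}\sum_i\mu_i^3.
\]
By \ref{a1} and Lemma \ref{lem:ker}, $w=w_b(Y_1,Y_2)\geq0$ satisfies $|\bar w-w|\leq C$, $\E w\leq C$ and $\E w^2\geq c/v$, while $\sum\mu_i\leq C/v$. The Cauchy--Schwarz inequality gives $\E w^3\geq(\E w^2)^2/\E w\geq c/v^2$ and $\sum\mu_i^3\geq(\sum\mu_i^2)^2/\sum\mu_i\geq c/v$. Hence $\E U^3\geq ce_n$.

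By Lemma \ref{lem:clt} along subsequences, the joint cumulant of $(U,U,\Pi_1)$ tends to zero. The third cumulant of $\tT$ is thus $\E U^3+o(e_n)\geq ce_n$. Let $d_n$ be the Kolmogorov distance from $\tT$ to a normal law, and assume $d_n\leq1/8$, since otherwise there is nothing to prove. Tightness of $\tT$ bounds the mean and variance of that law, so both laws have bounded moments of every order $a>3$. Their first three moments differ by at most
\[
C\int(1+x^2)\min(d_n,|x|^{-a})\,dx\leq Cd_n^{1-3/a}.
\]
So $d_n\geq ce_n^{1+\varepsilon}$ for $a$ large. It is enough to consider $\varepsilon<1$, and then the $\Ord(n^{-1})$ distance between the laws of $T$ and $\tT$ is of smaller order.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro}]
The sample space enters only through Lemma \ref{lem:ker}, relation (\ref{gauss}), and one integration by parts in Lemma \ref{lem:cf}. On $\R^d$, replace the directional factor by $d-1$ normal factors.

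On $\Omega_{q_1}\times\Omega_{q_2}$, replace $g$ by $h_2$, and $\partial_z$ by the derivative $\partial$ along a rotation field $\bx\mapsto A\bx$ of the second sphere, where $A\neq0$ is skew-symmetric. This field preserves surface measure, so integration by parts is unchanged. Since $|(A\bx)^T\bx'|\leq C|\bx-\bx'|$, the von Mises kernel $k$ satisfies $|h_2^i\partial^ik|\leq C(1+|\bx-\bx'|^2/h_2^2)k$ for $i\leq2$. Convolution gives the bounds in part \textit{i} of Lemma \ref{lem:ker}.

In part \textit{ii}, the second factor becomes a multiple of $\Psi'(|\bx+\bx'|/h_2^2)(A\bx)^T\bx'/|\bx+\bx'|$. These functions are linearly independent by the same growth argument, and their rescaled limits are directional derivatives of normal densities. It remains to exclude finite rank, which by analyticity would hold on the whole sphere. On spherical harmonics of degree $l$, a nonzero combination of convolved von Mises kernels has eigenvalue $\sum_ja_j\mathcal I_{l+(q_2-1)/2}(h_{2,j}^{-2})^2$, where $\mathcal I$ is the modified Bessel function. For large $l$ the smallest bandwidth with a nonzero coefficient dominates, so this eigenvalue is nonzero. As $\partial$ annihilates no space of harmonics of degree $l\geq1$, the rank is infinite.
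\end{proof}

\section{Technical lemmas}\label{ap:lem}

Conditions \ref{a1}--\ref{a3} are in force. Fix a product $B_0$ of an open cap and an open interval whose closure lies in $B$, and put $H_j=g_j\partial_z\kappa_j$.

\subsection{Kernels, expansions and limit laws}

\begin{lem}\label{lem:ker}
\mbox{}
\begin{enumerate}[label=\roman*.]
\item For $i=0,1,2$, the function $|g^i\partial_z^iw_b|$ is at most $C/v$, and its integral in either variable is at most $C$. Also $w_b\geq c/v$ when $|\bx-\bx'|\leq h$ and $|z-z'|\leq g$.
\item For every $r$ there is $c_r>0$ such that $\|\sum_js_jH_j-A\|_{L^2(B_0\times B_0)}\geq c_r$ whenever $\max_j|s_j|=1$ and the kernel $A$ has rank at most $r$.
\end{enumerate}
\end{lem}

\begin{proof}
The kernel $w_b$ is the product of the $\mathcal N(0,2g^2)$ density at $z-z'$ and of $\omega_h(\bx,\bx')=\Psi(|\bx+\bx'|/h^2)/\Psi(h^{-2})^2$. Since $\Psi(\rho)\sim(2\pi/\rho)^{q/2}e^\rho$ and $|\bx+\bx'|^2=4-|\bx-\bx'|^2$, at $|\bx-\bx'|=hu$ one has
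\begin{equation}\label{gauss}
c\,1\{u\leq1\}\leq h^q\omega_h\leq Ce^{-u^2/8},\qquad h^q\omega_h\to(4\pi)^{-q/2}e^{-u^2/4}\ \text{ as }h\to0.
\end{equation}
This proves \textit{i}.

Suppose that the distance in \textit{ii} tends to zero along some sequence. Pass to a subsequence along which $s$, all bandwidths, and all ratios $h_j/h_l$ and $g_j/g_l$ converge, the ratios in $[0,\infty]$. Put $j$ and $l$ in the same class if both of their ratios have limits in $(0,\infty)$. Each $H_j$ is a directional factor times a linear factor. Pairing a supremum bound with an $L^1$ bound in each factor gives
\[
|\langle H_j,H_l\rangle|\leq C\min(h_j/h_l,h_l/h_j)^{q/2}\min(g_j/g_l,g_l/g_j)^{1/2},
\]
so different classes are asymptotically orthogonal.

Within a class, the Gram matrix of the $H_j$ converges to that of a family of tensor products. Up to nonzero constants, the directional factors are kernels $\omega_h$ if the $h_j$ have positive limits. Otherwise, by (\ref{gauss}) and rescaling, they are centred normal densities on $\R^q$. The linear factors are derivatives of centred normal densities, rescaled if $g_j\to0$. In each family, different widths give linearly independent functions. For the $\omega_h$ this holds because the functions $\rho\mapsto\Psi(\rho/h^2)$ are entire and have different exponential growth. By \ref{a3} the limiting pairs of widths in a class are distinct, so the limiting Gram matrix is nonsingular.

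Write $\sum s_jH_j=H'+H''$, where $H''$ collects the indices with $v_j\to0$. Then $H'$ converges in $L^2$ to a kernel $H_\infty$. The operator norm of $H''$ tends to zero by \textit{i} and Schur's test. Hence $H''$ is asymptotically orthogonal to $H_\infty$ and to the kernels $A$, which have bounded rank and norm. It follows that $\|H''\|\to0$ and that $H_\infty$ has rank at most $r$. The first fact forces the coefficients in $H''$ to tend to zero, so $H_\infty\neq0$.

Choose $\bx,\bx'$ for which $H_\infty$ is a nonzero function $u(z-z')$. This function is analytic and square integrable. All determinants $\det(u(z_i-z'_l))$ of order $r+1$ vanish for arguments in an interval, hence for all real arguments. But distinct translates of $u$ are linearly independent, as their Fourier transforms show. This is a contradiction.
\end{proof}

By part \textit{i} and \ref{a3}, each of the kernels $\kappa=\kappa_j$, $H_j$ and $g_j\partial_zH_j$ satisfies
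\begin{equation}\label{kb}
|\kappa|\leq Cv_j^{-1/2}\leq Cn^{1-\eta/2},\qquad\int|\kappa|\leq Cv_j^{1/2},\qquad\int\kappa^2\leq C,
\end{equation}
with integrals taken in either variable.

\begin{lem}\label{lem:exp}
For every $N$ there are polynomial statistics $\Pi_0$ (with values in $\R^p$) and $\Pi_1,\ldots,\Pi_J$ such that, outside a negligible event,
\[
\sqrt n(\hat\theta-\theta)=I^{-1}S+n^{-1/2}\Pi_0+\Ord(n^{-N}),\qquad T_j=U_j+v_j^{1/2}\Pi_j+\Ord(n^{-N}).
\]
The statistic $\Pi_0$ does not depend on the grid, its coefficients converge, and $\E_\theta\Pi_0\to m$.
\end{lem}

\begin{proof}
The first expansion is classical \citep{BhG}. For any $\varepsilon>0$, outside a negligible event the linear statistics involved are at most $n^\varepsilon$, and the sample mean of $M_{r+2}$ is bounded. For $\delta=\hat\theta-\theta$, the likelihood equations read
\[
0=\sum_{|\beta|\leq r}\big(\E_\theta\partial^\beta\nabla\log f_\theta+n^{-1/2}L_\beta\big)\delta^\beta/\beta!+\Ord(|\delta|^{r+1}),
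\]
with linear statistics $L_\beta$ and $L_0=S$. The deterministic part starts with $-I\delta$, so \ref{a2} gives $\delta=\Ord(n^{\varepsilon-1/2})$. Repeated substitution gives the expansion, for $r$ large and $\varepsilon$ small. The first substitution produces the leading part of $\Pi_0$, whose mean is $m$.

For the second expansion, let $W$ be the operator with kernel $w_b$, $\nu=\sum_i\nu_i$ and $\Delta=f_{\hat\theta}-f_\theta$. Expanding the square gives the identity
\[
T_n(b)=U+v^{1/2}\big\{n\langle\Delta,W\Delta\rangle-2(W\Delta)(\nu)-\langle f_\theta,Wf_\theta\rangle-2n^{-1}(Wf_\theta)(\nu)\big\}.
\]
By \ref{a1}, $\Delta=\sum_{1\leq|\beta|\leq r}\delta^\beta\partial^\beta f_\theta/\beta!+\Ord(|\delta|^{r+1})$ in $L^1$ and $L^\infty$. The operator $W$ is a contraction on both spaces. Hence $n^{-1/2}(W\partial^\beta f_\theta)(\nu)$ is a linear statistic and $\langle\partial^\beta f_\theta,W\partial^{\beta'}f_\theta\rangle$ is regular. Inserting the expansion of $\delta$ completes the proof.
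\end{proof}

\begin{lem}\label{lem:clt}
Every moment of $U$ and of a polynomial statistic is bounded. Along any sequence of parameters and grids for which the covariances converge, a linear statistic and the $U_j$ with $v_j\to0$ are jointly asymptotically normal, the former being independent of the latter in the limit.
\end{lem}

\begin{proof}
Rosenthal's inequality covers linear statistics. By \citet[Theorem 3.3]{GLZ}, each moment of a degenerate sum $\sum_{i\neq l}u(Y_i,Y_l)$ is bounded in terms of $\sup|u|$, $n\sup_y\E u(y,Y_1)^2$ and $n^2\E u(Y_1,Y_2)^2$. For $U_j$ these quantities are bounded by (\ref{kb}).

By \citet[Theorem 2.1]{JJ}, a centred sum $\sum_{i<l}u_n(Y_i,Y_l)$ with symmetric $u_n$ and convergent variance is asymptotically normal if $\sup|u_n|\to0$ and $n\sup_y\E|u_n(y,Y_1)|\to0$. Varying laws are allowed, because the $Y_i$ can be written as functions of uniform variables. Truncate $a_\theta$ at $n^{1/4}$, which changes the linear statistic by $o(1)$ in $L^2$. By (\ref{kb}), the theorem applies to
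\[
u_n=\frac2n\sum_{j:\,v_j\to0}t_j\kappa_j(\nu_1,\nu_2)+\frac{s^Ta_\theta(\nu_1+\nu_2)}{\sqrt n(n-1)}
\]
for all $t$ and $s$. The two parts are uncorrelated.
\end{proof}

\subsection{Smoothness in the parameter}

Direct differentiation of an expectation in $\theta$ costs a factor $\sqrt n$ per derivative. The next lemma removes this cost.

\begin{lem}\label{lem:par}
Let $\Pi$ be a vector of $J$ polynomial statistics and $\varphi(\theta,\gamma,t)=\E_\theta\exp\{\mathrm it^T(U+\Pi)\}$. Every derivative of $\varphi$ of order $k$ in $(\theta,\gamma)$ is bounded by $C(1+|t|)^{3k}$.
\end{lem}

\begin{proof}
Write the exponential as $F(\theta,\gamma,U,L)$. Its derivatives of order at most $3k$ are bounded by $C(1+|t|)^{3k}(1+|L|)^C$. Give observation $i$ its own parameter $\theta_i$, used in its law, in $\nu_i$ and in $a_{\theta_i}$, and use $\theta_0$ as the first argument of $F$. By the chain rule, the required derivative is a sum of mixed derivatives evaluated at $\theta_0=\cdots=\theta_n=\theta$. For each $r\leq k$, $\Ord(n^r)$ of them involve exactly $r$ of the parameters $\theta_1,\ldots,\theta_n$. By symmetry these can be taken to be $\theta_1,\ldots,\theta_r$. It suffices to bound such a mixed derivative $\mathcal D$ by $C(1+|t|)^{3k}n^{-r}$.

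\textit{Cancellation.} For $\lambda\in[0,1]^r$, replace $\nu_i$ by $\lambda_i\nu_i$, $i\leq r$, in $U$ and $L$, and call the resulting expectation $e(\lambda)$. On the face $\lambda_i=0$, the function $e$ does not depend on $\theta_i$. On that face also $\partial_{\lambda_i}e=0$, because $(U,L)$ is affine in $\nu_i$ and $\E\nu_i=0$. Thus $\mathcal De$ vanishes to second order on each such face, and
\begin{equation}\label{taylor}
\mathcal De(1,\ldots,1)=\int_{[0,1]^r}\prod_{i\leq r}(1-\lambda_i)\;\mathcal D\,\partial_{\lambda_1}^2\cdots\partial_{\lambda_r}^2e(\lambda)\,d\lambda.
\end{equation}

\textit{Size of the integrand.} Let $\xi_j(y)=(2/n)\sum_{l>r}\kappa_j(y,\nu_l)$. By (\ref{kb}), this is a sum of independent centred elements of $L^2(dy)$ with norm at most $C/n$, so $\|\xi_j\|_2\leq\Lambda n^{-1/2}$. Here $\Lambda$ depends only on $Y_{r+1},\ldots,Y_n$. Put
\begin{gather*}
\bar\kappa=1+\sum_j\kappa_j,\qquad\Xi(y)=n^{-1/2}+\sum_j\big(|\xi_j(y)|+\|\xi_j\|_2\big),\\
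\Gamma_i=\Xi(Y_i)^2+\frac1n\sum_{l\leq r,\,l\neq i}\bar\kappa(Y_i,Y_l).
\end{gather*}
The only nonzero $\lambda$-derivatives of $(U,L)$ are $\partial_{\lambda_i}L=n^{-1/2}a_{\theta_i}(\nu_i)$,
\[
\partial_{\lambda_i}U_j=\xi_j(\nu_i)+\frac2n\sum_{l\leq r,\,l\neq i}\lambda_l\kappa_j(\nu_i,\nu_l)\quad\text{and}\quad\partial_{\lambda_i}\partial_{\lambda_l}U_j=\frac2n\kappa_j(\nu_i,\nu_l),\ i\neq l.
\]
Let $M$ stand for a large enough power of one of the envelopes in \ref{a1}. Since $\bar\kappa\leq Cn$, the first two are at most $CM(Y_i)\Gamma_i^{1/2}$, and the third is at most $C(\Gamma_i\Gamma_l)^{1/2}$. Their derivatives in $\theta_1,\ldots,\theta_r$ obey the same bounds, because $\|\partial^\beta f_\theta\|_2\leq C$. Each $\lambda_i$ is differentiated twice in (\ref{taylor}), so these factors contribute at most $C\prod_iM(Y_i)\Gamma_i$.

The operator $\mathcal D$ can also act on the densities $f_{\theta_i}$, whose derivatives are at most $CM\bar f$, or on the derivative of $F$. The latter produces $\theta$-derivatives of $U$ and $L$, which, like $L$ itself, are at most $\Lambda\prod_iM(Y_i)$. The integrand in (\ref{taylor}) is therefore bounded by
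\[
C(1+|t|)^{3k}\,\E\Big[\Lambda\int\prod_{i\leq r}\Gamma_i\;\prod_{i\leq r}\varrho(dy_i)\Big],\qquad\varrho(dy)=M\bar f\,dy,
\]
where the $\Gamma_i$ are now evaluated at $y_1,\ldots,y_r$. The measure $\varrho$ is finite and has bounded density.

\textit{Integration.} Expand $\prod\Gamma_i$. In each term, index $i$ contributes either $\Xi(y_i)^2$ or $\bar\kappa(y_i,y_l)/n$ for one $l\neq i$. In the second case draw an arrow from $i$ to $l$. Successively integrate out any variable to which no remaining arrow points. Each such integration gives a factor at most $\Lambda/n$. What is left is a union of disjoint cycles. A cycle of length $s\geq2$ contributes at most $n^{-s}\|\bar\kappa\|^s_{L^2(\varrho\otimes\varrho)}\leq Cn^{-s}$, by (\ref{kb}). The integral is thus at most $\Lambda n^{-r}$.
\end{proof}

\subsection{Smoothness of the joint distribution}

\begin{lem}\label{lem:cf}
For every $K$, uniformly in $t\in\R^J$ and over all real measurable functions $a$,
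\[
\Big|\E_\theta\exp\Big\{\mathrm it^TU+\mathrm i\sum_ia(Y_i)\Big\}\Big|\leq C\big(1+\min(|t|,n)\big)^{-K}.
\]
\end{lem}

\begin{proof}
Let $\tau=\min(\max_j|t_j|,n^{\eta/2})$, which may be assumed large. It suffices to obtain a bound smaller than any power of $\tau^{-1}$.

\textit{Symmetrization.} The first step follows \cite{Gotze}. Split the sample into blocks of sizes $n'=\lfloor n/2\rfloor$ and $n-n'$, and apply the Cauchy--Schwarz inequality once in each block. All terms that depend on only one block disappear. The fourth power of the left side is then at most $\E|\int e^{\mathrm i\xi}dP_\theta|^{n}$, where
\[
\xi=\sum_jt_j\xi_j,\qquad\xi_j(y)=\frac2n\sum_{i\leq n'}\big\{\kappa_j(y,Y_i)-\kappa_j(y,Y_i')\big\}
\]
and the $Y_i'$ form an independent sample. From now on, norms are taken over $B$. Define $\mathcal N(u)=\sqrt n\min_{s\in\R}\|e^{\mathrm iu}-e^{\mathrm is}\|_2$. Since $1-|\int e^{\mathrm i\xi}dP_\theta|=\min_s\int\{1-\cos(\xi-s)\}dP_\theta$, the last expectation is at most $\E\exp\{-c\mathcal N(\xi)^2\}$.

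\textit{Separation of frequencies.} One of the disjoint intervals $(\rho^{1/5},\rho)$ with $\rho=\tau^{5^{-l}}$, $0\leq l\leq J$, contains no $|t_j|$. Fix that $\rho$, and let $u=\sum_{|t_j|\geq\rho}t_j\xi_j$, a nonempty sum. By (\ref{kb}), $\|\xi_j\|_2\leq\Lambda n^{-1/2}$, and so
\begin{equation}\label{drop}
\mathcal N(\xi)\geq\mathcal N(u)-\Lambda\rho^{1/5}.
\end{equation}

\textit{Oscillation.} Take a smooth $\chi$ with compact support in $B$, $0\leq\chi\leq1$ and $\chi=1$ on $B_0$. Write $u_z=\partial_zu$. For every $s$, integration by parts gives
\[
\int\chi u_z^2=\int\chi u_z^2\{1-\cos(u-s)\}-\int\partial_z(\chi u_z)\sin(u-s).
\]
Both $1-\cos(u-s)$ and $|\sin(u-s)|$ are at most $|e^{\mathrm iu}-e^{\mathrm is}|$. Hence
\begin{equation}\label{GN}
\int\chi u_z^2\leq n^{-1/2}\mathcal N(u)\big(\|u_z\|_4^2+\|\partial_z(\chi u_z)\|_2\big).
\end{equation}
Let $D=\max|t_j|/g_j$ over the retained indices. Put $s_j=t_j/(g_jD)$ for those indices and $s_j=0$ for the others. With $H=\sum s_jH_j$ and $V_i=H(\cdot,Y_i)-H(\cdot,Y_i')$, one has $u_z=(2D/n)\sum_iV_i$.

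By (\ref{kb}), $\|V_i\|_4^4\leq Cn^{2-\eta}$ and $\E\|\sum V_i\|_4^4\leq C(n^2+n^{3-\eta})$. The Hoffmann-J{\o}rgensen inequality \citep[Theorem 6.20]{LT} bounds the $L^s$ norm of $\|\sum V_i\|_4$ by $C_s(\E\|\sum V_i\|_4+\sup\|V_i\|_4)$. Thus
\[
\|u_z\|_4^2\leq\Lambda D^2n^{-(1+\eta)/2}\leq\Lambda D^2n^{-1/2}/\rho.
\]
Likewise, since $|t_j|/g_j^2\leq D^2/\rho$ for retained indices and the $g_j$ are bounded, (\ref{kb}) gives $\|\partial_z(\chi u_z)\|_2\leq\Lambda D^2n^{-1/2}/\rho$. Now (\ref{GN}) yields
\begin{equation}\label{osc}
\mathcal N(u)\geq\rho Z^2/\Lambda,\qquad Z=\Big\|n^{-1/2}\sum_{i\leq n'}V_i\Big\|_{L^2(\chi)}.
\end{equation}

\textit{Small values of $Z$.} Put $\delta=\rho^{-1/8}\geq n^{-1/16}$. The claim is that $\P\{Z\leq\delta\}\leq C\delta^{r/2}$ for every integer $r\geq2$. The $V_i$ are independent, symmetric and uniformly bounded in $L^2(\chi)$. Let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of their covariance operator, and $P$ the projection on the first $r$ eigenvectors. Then
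\[
\sum_{l>r}\mu_l=2\,\E\big\|(1-P)\{H(\cdot,Y_1)-\E H(\cdot,Y_1)\}\big\|^2_{L^2(\chi)}\geq c,
\]
by Lemma \ref{lem:ker}\textit{.ii} with rank $r+1$, since $\chi=1$ and $f_\theta\geq c$ on $B_0$. There are two cases.

Suppose $\mu_r\geq\delta$. Identify the range of $P$ with $\R^r$, and let $R=\delta\sqrt n$. For $|x|\leq1/R$, symmetry and boundedness give $0\leq\E e^{\mathrm ix^TPV_1}\leq e^{-\delta|x|^2/3}$. The concentration inequality of \cite{Esseen} gives
\[
\P\Big\{\Big|\sum PV_i\Big|\leq R\Big\}\leq CR^r\int_{|x|\leq1/R}\big|\E e^{\mathrm ix^TPV_1}\big|^{n'}dx\leq CR^r(n\delta)^{-r/2}=C\delta^{r/2}.
\]

Suppose $\mu_r<\delta$, and let $V_i^\perp=(1-P)V_i$. Then
\[
Z^2\geq\frac1n\sum_i\|V_i^\perp\|^2+\frac1n\sum_{i\neq l}\langle V_i^\perp,V_l^\perp\rangle.
\]
The first term has mean at least $c$ and fluctuations $\Ord(n^{-1/2})$ in $L^r$. In the second, insert independent random signs, which does not change its law. By hypercontractivity of the Rademacher chaos, its conditional $L^r$ norm is at most $C(n^{-2}\sum_{i\neq l}\langle V_i^\perp,V_l^\perp\rangle^2)^{1/2}$. Under the root is a $U$-statistic with bounded kernel and mean at most $\sum_{l>r}\mu_l^2\leq C\delta$, so its $L^r$ norm is $\Ord(\delta+n^{-1/2})$. The second term is therefore $\Ord(\delta^{1/2})$ in $L^r$, and Markov's inequality proves the claim.

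\textit{Conclusion.} Outside an event with probability smaller than any power of $\rho^{-1}$, one has $Z^2\geq\rho^{-1/4}$ and $\Lambda\leq\rho^{1/10}$. There (\ref{drop}) and (\ref{osc}) give $\mathcal N(\xi)\geq\rho^{13/20}-\rho^{3/10}\geq\rho^{1/2}$. Since $\rho\geq\tau^{5^{-J}}$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:reg}
Let $\Pi$ be a vector of $J$ polynomial statistics. Let $\zeta\in\R^J$ be independent of the sample, with a Schwartz density whose Fourier transform is supported in the unit ball. For every $N$, the joint and marginal distribution functions of $U+\Pi+n^{-N}\zeta$ are regular in $(\theta,\gamma,x)$, and the marginal densities are bounded on $\R$.
\end{lem}

\begin{proof}
Write $\Pi=\pi(L)$, let $\varphi$ be as in Lemma \ref{lem:par}, and take $1\leq|t|\leq n^N$. Let $\chi_0$ be a smooth cut-off with compact support, equal to one on the unit ball. Inserting $\chi_0(L/|t|)$ changes $\varphi$ by $\Ord(|t|^{-K})$ for every $K$. The Fourier transform of $l\mapsto\chi_0(l/|t|)e^{\mathrm it^T\pi(l)}$ has $L^1$ norm at most $C|t|^{C}$, with an exponent independent of $K$. Fourier inversion and Lemma \ref{lem:cf}, which allows an arbitrary additive term, give $|\varphi|\leq C(1+|t|)^{-K}$ for every $K$ when $|t|\leq n^N$. By Lemma \ref{lem:par} and (\ref{LK}), the same holds for every $(\theta,\gamma)$-derivative of $\varphi$.

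The density of $U+\Pi+n^{-N}\zeta$ is a Fourier integral over $|t|\leq n^N$. Hence each of its derivatives in $(\theta,\gamma,x)$ is bounded uniformly in $x\in\R^J$. The density is Lipschitz and, by Lemma \ref{lem:clt}, has bounded moments. It therefore decays faster than any power of $|x|$, and by (\ref{LK}) so do its derivatives. Integration in $x$ completes the proof.
\end{proof}

\begin{lem}\label{lem:pos}
Let $\tF$ be as in Proposition \ref{prop}. For large $n$, $\sum_j\partial_{x_j}\tF\geq c$ when $(\theta,x)$ ranges over a compact set and $\tF(\theta,x)$ over a compact subset of $(0,1)$. The same holds for each marginal.
\end{lem}

\begin{proof}
Otherwise, take a violating sequence along which $\theta$, $x$, the bandwidths and the relevant covariances converge. If $v_j\to0$, then $T_j=U_j+o_\P(1)$. If not, $b_j$ has a limit with positive coordinates, and $T_j=v_j^{1/2}(\|G_j\|_2^2-w_{b_j}^0)+o_\P(1)$, where
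\[
G_j=n^{-1/2}\sum_ik_{b_j}(\cdot,\nu_i)-(k_{b_j}\nabla_\theta f_\theta)^TI^{-1}S.
\]
By dominated convergence the covariance operator of $G_j$ converges in trace norm, so $G_j$ is tight in $L^2(dy)$. By Lemma \ref{lem:clt}, these $U_j$ and $G_j$ converge jointly to a Gaussian element $G$. The limit of $\tF$ is thus $F_\infty(x)=\P\{Q_j(G)\leq x_j\text{ for all }j\}$, with convex functions $Q_j$.

Gaussian measures are log-concave \citep{Borell}, so $F_\infty$ is log-concave. By regularity it is smooth, and the $x$-derivatives of $\tF$ converge to its derivatives. At the limit point $x$, the function $s\mapsto\log F_\infty(x_1+s,\ldots,x_J+s)$ is concave, is finite and negative at $s=0$, and tends to zero as $s\to\infty$. Its derivative at zero is therefore positive, a contradiction. The argument for the marginals is identical.
\end{proof}

\end{document}
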